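# Strategic Curing of Exact Stochastic SIS Epidemics on Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network choose curing rates against a Susceptible-Infected-Susceptible (SIS) epidemic. Each pays its perceived stationary infection probability plus a linear curing cost. Earlier equilibrium results replace the epidemic by a mean-field approximation. We treat the Markov chain itself, with external infection at a small relative rate $\varepsilon$, for a class of probability weighting functions containing the identity and the Prelec functions.

Suppose that unit cost times degree is bounded below, and that the minimum degree $d$ is at least a large constant times $\ln(1/\varepsilon)$. Then, on every weighted directed network of any size, the game has exactly one pure Nash equilibrium. It lies within $O(1/d)$ of the solution of an explicit equation. The degree condition is optimal up to the constant: there are weighted directed networks with $d$ proportional to $\ln(1/\varepsilon)$ and no pure equilibrium, even without probability weighting.

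On sufficiently large and strong expanders with large comparable degrees, identical players and small $\varepsilon$, existence and the equation persist for arbitrarily cheap curing. This holds although the mean-field approximation can then overestimate the equilibrium infection probabilities by an arbitrarily large factor.

## 1. Introduction

People and machines exposed to a recurring infection usually decide for themselves how much to spend on recovery. Each decision changes the risk faced by others, and human decisions are also shaped by distorted perceptions of probability (Kahneman and Tversky, 1979). The basic questions are whether such a population has an equilibrium, whether it is unique, and how much infection it leaves.

The SIS epidemic on $N$ nodes is a Markov chain with $2^N$ states. Game-theoretic studies have therefore used the N-intertwined mean-field approximation (NIMFA) of Van Mieghem et al. (2009), or the degree-based approximation of Pastor-Satorras and Vespignani (2001). Omic et al. (2009) introduced the curing game under the NIMFA. Their existence argument needs convexity of a node's infection probability in its own curing rate, a property examined further by Van Mieghem and Omic (2013). Trajanovski et al. (2015) and Hota and Sundaram (2017) studied binary protection decisions in mean-field models.

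The closest work is Hota and Sundaram (2018), which brought probability weighting into the curing game. There, all nodes of one degree act as a single player in the degree-based approximation. Under probability weighting, an equilibrium is shown to exist when the common unit cost exceeds a constant larger than one.

These results do not determine what happens in the epidemic being approximated. Mean-field error bounds on general networks, such as those of Sridhar and Kar (2021) and Keliger and Ráth (2024), concern given rates and bounded time horizons. Even a stationary error bound would yield only approximate equilibria. Exact existence and uniqueness require control of how the stationary law responds to the rates. Moreover, the rates are chosen by the players, who might steer the epidemic to its critical point, where the approximation is unreliable.

In this paper every node is a player, and costs are computed from the exact stationary law. To our knowledge, these are the first existence and uniqueness results for that game on general networks. Let $d$ be the minimum degree and $\varepsilon$ the relative rate of external infection.

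- If unit cost times degree is bounded below and $d\ge C\ln(1/\varepsilon)$, there is exactly one pure Nash equilibrium (PNE), and we locate it to within $O(1/d)$ (Theorem 1). There is no restriction on the size, maximum degree or symmetry of the network.
- On large, strong expanders with large comparable degrees, identical players and small $\varepsilon$, existence needs no lower bound on the cost (Theorem 2). The equilibrium equation remains accurate even when the NIMFA does not (Proposition 3).
- A PNE can fail to exist when $d$ is a small constant times $\ln(1/\varepsilon)$, on a weighted directed network with true expectation minimizers (Theorem 3).

We also compare the equilibrium with the degree-based one on regular graphs.

## 2. Preliminaries

### 2.1 Probability weighting

A player perceives a probability $x$ as $w(x)$. Put
$$\varphi(x)=xw'(x),\qquad \psi(x)=x^2w'(x).$$

**Assumption 1.** The weighting functions belong to a family $\mathcal W$. Each $w\in\mathcal W$ is continuous on $[0,1]$, is $C^2$ with $w'>0$ on $(0,1)$, and has $w(0)=0$ and $w(1)=1$. Moreover:

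1. $\sup_{w\in\mathcal W}w(x)\to0$ as $x\to0$.
2. For each $m\in(0,1)$ there is $\sigma(m)>0$ such that $x\varphi'(x)/\varphi(x)\ge\sigma(m)$ for all $w\in\mathcal W$ and $x\in[m,1)$.

The Prelec (1998) functions $w(x)=\exp(-(-\ln x)^\alpha)$ with $\alpha\in[\alpha_0,1]$ form such a family for every $\alpha_0>0$. Indeed, with $t=-\ln x$,
$$x\varphi'/\varphi=(1-\alpha)/t+\alpha t^{\alpha-1}\ge\min\{1,1/t\}.$$
The case $\alpha=1$ describes a *true expectation minimizer*, for whom $\sigma\equiv1$.

Since $\varphi$ is increasing,
$$w(ax)-w(x)\ge\varphi(x)\ln a\qquad(1\le a\le1/x).\tag{1}$$
We extend $\varphi$ and $\psi$ to $[0,1]$ by limits. They vanish at $0$ and may be infinite at $1$. The capped inverse $B(t)=\max\{x\in[0,1]:\psi(x)\le t\}$ is continuous.

### 2.2 The stochastic SIS epidemic

Node $j$ infects node $i$ at rate $a_{ij}\ge0$, with $a_{ii}=0$. Let
$$d_i=\sum_ja_{ij}>0,\qquad p_{ij}=a_{ij}/d_i,\qquad d=1/\max_{i,j}p_{ij},$$
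and $P=(p_{ij})$. We call $d$ the *minimum degree*. For an unweighted graph it is the minimum in-degree.

Fix $\varepsilon\in(0,1/2]$ and write
$$v_i(X)=\varepsilon+\sum_jp_{ij}X_j.$$
In state $X\in\{0,1\}^N$, a susceptible node $i$ becomes infected at rate $d_iv_i(X)$. An infected node recovers at rate $\delta_i=d_ir_i\ge0$. External infection is the usual way to remove the absorbing healthy state (Van Mieghem and Cator, 2012).

The fully infected state is accessible from every state, so there is a unique stationary law $\pi$. Put $x_i(r)=\pi(X_i=1)$. This is a smooth function on $[0,\infty)^N$.

We use the graphical representation (Harris, 1978; Liggett, 1999), with time running into the past. Each line $\{j\}\times[0,\infty)$ carries independent Poisson marks:

- arrows to $k$, at rate $a_{jk}$;
- recoveries, at rate $\delta_j$;
- sources, at rate $\varepsilon d_j$.

A *path* moves up the lines and along arrows without crossing a recovery. A point *succeeds* if some path from it reaches a source. For each $t$, the success indicators of the points $(j,t)$ have joint law $\pi$. In particular, $x_i$ is nonincreasing in every $r_j$.

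The *dual* $\xi_t$ is the set of nodes reached at time $t$ from a given starting node. We regard its elements as particles, and remove all of them once a source is reached. It dies out without reaching a source with probability $1-x_i$ when started at $i$.

### 2.3 The mean-field approximation

The NIMFA equations are
$$r_iy_i=(1-y_i)v_i(y),\qquad y\in[0,1]^N.\tag{2}$$

**Lemma 1.** *Equation (2) has a unique solution $y(r)$, and $x(r)\le y(r)$. If $z\in[0,1]^N$ satisfies $r_iz_i\le(1-z_i)v_i(z)$ for all $i$, then $z\le y(r)$.*

*Proof.* Modify the dual so that particles at the same node do not merge, and evolve independently. Conditioning on the first mark shows that the success probabilities of this *branching process* solve (2). Discarding particles born at occupied nodes recovers the dual, so these probabilities dominate $x$.

Every solution $y$ is positive. Suppose that $R=\max_jz_j/y_j>1$, attained at $i$. Then
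$$r_iz_i\le(1-z_i)Rv_i(y)<(1-y_i)Rv_i(y)=r_iz_i,$$
a contradiction. This also proves uniqueness. ∎

## 3. Strategic Choice of Curing Rates in the Exact Epidemic

Node $i$ has unit cost $c_i>0$ and weighting function $w_i\in\mathcal W$. It chooses $r_i\ge0$ to minimize
$$J_i(r)=w_i(x_i(r))+c_i\delta_i=w_i(x_i(r))+\gamma_ir_i,\qquad\gamma_i=c_id_i.$$
A profile is a PNE if no node can lower its cost by changing its own rate. The rate $0$ costs $1$, so no rate above $1/\gamma_i$ is optimal.

We will describe equilibria by the equation
$$x_i=B_i\big(\gamma_i\,v_i(x)\,e^{E_i}\big),\qquad i=1,\dots,N,\tag{3}$$
where $E$ is a small error. For true expectation minimizers and $E=0$, it reads
$$x_i=\min\Big\{1,\sqrt{c_i\big(\varepsilon d_i+\textstyle\sum_ja_{ij}x_j\big)}\Big\}.$$
Throughout, $\|\cdot\|$ is the maximum norm and $\partial_i=\partial/\partial r_i$.

**Lemma 2.** *If $x,x'\in[m,1]^N$ solve (3) with errors $E,E'$, then*
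$$\|\ln x-\ln x'\|\le\|E-E'\|/\sigma(m).$$
*For $E=0$, equation (3) has a unique solution $x^*$.*

*Proof.* Suppose that $D=\|\ln x-\ln x'\|>0$ is attained at $i$, with $x_i>x_i'$. Then $x_i'<1$, so $\psi_i(x_i')=\gamma_iv_i(x')e^{E_i'}$. Also $\psi_i(x_i)\le\gamma_iv_i(x)e^{E_i}$. Hence
$$(1+\sigma(m))D\le\ln\frac{\psi_i(x_i)}{\psi_i(x_i')}\le D+\|E-E'\|.$$
Brouwer's theorem gives a solution for $E=0$. All solutions are positive, so the estimate gives uniqueness. ∎

Set $r_i^*=v_i(x^*)(1-x_i^*)/x_i^*$.

### 3.1 Equilibria on general networks

For $\kappa\in(0,1)$, let $M_\kappa$ be the largest integer such that
$$\sum_{j,k\in S}a_{jk}\le\kappa\sum_{j\in S}d_j\qquad\text{whenever }|S|\le M_\kappa.$$
Every network has $M_\kappa\ge\kappa d$, because $\sum_{k\in S}a_{jk}\le(|S|-1)d_j/d$ for $j\in S$.

Let $\mathcal R_m=\{r:\min_jy_j(r)\ge m\}$. By (2), $r_j\le2/m$ on this set. We write $f=O_k(\eta)$ if $f$ and its mixed directional derivatives up to order $k$, along directions of maximum norm at most one, are bounded by a constant times $\eta$.

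The first step compares the dual with the branching process. Keliger and Ráth (2024) use such a comparison over bounded times. We need it over unbounded times and with two derivatives.

**Proposition 1.** *Let $m\in(0,1/2]$ and $\kappa=m^2/8$, and suppose that $M_\kappa\ge(12/m)\ln(1/\varepsilon)$. Then on $\mathcal R_m$, with constants depending only on $m$,*
$$x_i-y_i=O_2(1/d),\qquad y_i=O_2(1),\qquad\partial_iy_j=O_1(1/d)\quad(j\ne i).$$

*Proof.* Fix $r\in\mathcal R_m$. Put $y=y(r)$, $M=M_\kappa$ and $\rho=m^2/32$. Consider any rates with $0\le\tilde r_j\le r_j+2\rho$.

We use the jump chains of the dual and of the branching process. An arrow to an occupied node counts as a jump, and is called a *collision*. In a set or multiset $S$ of particles, the total jump rate is
$$Z(S)=\sum_{j\in S}d_j(1+\varepsilon+\tilde r_j)\le\frac4m\sum_{j\in S}d_j.$$
Thus each jump reaches a source with probability at least $\varepsilon m/4$.

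*Step 1: a contracting function.* Let $V(S)=\prod_{j\in S}(1-y_j/2)$, with $V=0$ after success and $V=1$ after extinction. In one jump of the dual, the expected change of $V$ is
$$\frac{V(S)}{Z(S)}\sum_{j\in S}d_j\Big[\frac{\tilde r_jy_j}{2-y_j}-\varepsilon-\frac12\sum_{k\notin S}p_{jk}y_k\Big].$$
By (2),
$$\frac{r_jy_j}{2-y_j}=v_j(y)\frac{1-y_j}{2-y_j}\le\frac{v_j(y)}2-\frac{m^2}4.$$
The bracket is therefore at most $-m^2/4+2\rho+\frac12\sum_{k\in S}p_{jk}$. For $0<|S|\le M$, it follows that
$$\mathbb E[V(\text{next state})\mid S]\le\theta V(S),\qquad\theta=1-m^3/32.\tag{4}$$
For the branching process the last sum is absent, so (4) holds for every nonempty $S$.

*Step 2: weights of histories.* A *history* is a sequence of jumps leading from one particle to extinction without success. Its weight is the product of its jump probabilities. The weights of the histories from $i$ sum to $1-x_i$ for the dual, and to $1-y_i$ for the branching process. Histories without collisions have equal weights in the two chains, so they cancel in $x_i-y_i$.

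Arrows never increase $V$. At each of the first $L$ jumps, a collision has probability at most $L/d$, and an arrow to a specified node has probability at most $1/d$. Apply (4) at the other jumps and sum over the position of the special jump. This bounds the total weight of histories of length $L$ in the first three classes below.

| Class of histories | Total weight at most |
|---|---|
| Branching | $\theta^L$ |
| Branching, with an arrow to a specified node | $L\theta^{L-1}/d$ |
| With a collision, for the branching process or for a dual that never exceeds size $M$ | $L^2\theta^{L-1}/d$ each |
| Dual, exceeding size $M$ | $e^{-mM/2}\sum_{l\le L}(1-\varepsilon m/4)^l\theta^{L-l}$ |

For the last class, let $l$ be the last jump from size $M+1$ to size $M$. The first $l$ jumps avoid sources. The state after jump $l$ has $V\le e^{-mM/2}$, and (4) applies from then on.

*Step 3: derivatives.* Let $r'\ge0$ with $\|r'-r\|\le\rho$, and put $\tilde r_j=r_j'+\rho/L$. Evaluate the weight of a history of length $L$ at complex rates $z$ with $\|z-r'\|\le\rho/L$.

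Each numerator has modulus at most its value at $\tilde r$. Each denominator has modulus at least $1-2\rho/L$ times its value at $\tilde r$. So the weight has modulus at most $(1-2\rho/L)^{-L}\le2$ times its value at $\tilde r$.

By Cauchy's estimates, the total weight of any subfamily of a class in the table has first and second derivatives bounded by $CL^2$ times the tabulated bound. These bounds are summable in $L$, uniformly in $r'$, so we may differentiate term by term.

The first class sums to $O_2(1)$, and the next two sum to $O_2(1/d)$. The last contributes at most
$$C\varepsilon^{-3}e^{-mM/2}\le Ce^{-m\kappa d/4}=O(1/d).$$
This proves the first two claims. For the third, the weight of a branching history from $j\ne i$ depends on $r_i$ only if the history contains an arrow to $i$. ∎

We next show that equilibria lie where Proposition 1 applies. Suppose that $\gamma_i\ge\gamma>0$ for all $i$. Fix $0<m\le\min\{\gamma,1/8\}$ such that $w(8m)<\gamma/4$ for all $w\in\mathcal W$. By (1),
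$$\varphi_i(2m)<\gamma/4.\tag{5}$$
Put $m'=m^2/5$.

**Lemma 3.** *Let $d\ge2/m^2$. Every PNE belongs to $\mathcal R_m$. Changing one coordinate of a profile in $\mathcal R_m$ to any value in $[0,2/m]$ gives a profile in $\mathcal R_{m'}$.*

*Proof.* Let $r$ be a PNE and $y=y(r)$. Suppose that $\mu=y_i=\min_jy_j<m$. Since $v_i(y)\ge\mu$, equation (2) gives $r_i\ge1/2$.

Halve $r_i$, and let $y'\ge y$ be the new solution of (2). Let $R=\max_{j\ne i}y_j'/y_j$, attained at $j$. From $v_i(y)\le v_i(y')\le Rv_i(y)$ we get $y_i'\le2R\mu$. Consequently,
$$v_j(y')\le Rv_j(y)+R\mu/d\le Rv_j(y)(1+1/d).$$
Comparing the two equations (2) at node $j$ yields
$$1-y_j\le(1-Ry_j)(1+1/d).$$
Hence $(R-1)\mu\le1/d$, and so $y_i'\le2\mu+2/d\le4m$. By Lemma 1, the perceived infection probability after the deviation is at most $w_i(4m)<\gamma/4$. The deviation saves at least $\gamma/4$ in curing cost, a contradiction.

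For the second claim, let $r\in\mathcal R_m$ and change coordinate $i$. Put $z_i=0$ and $z_j=y_j/2$ for $j\ne i$. Since $y_jv_j(y)/2\ge1/d$,
$$r_jz_j=\tfrac12(1-y_j)v_j(y)\le\tfrac12(1-y_j/2)(v_j(y)-1/d)\le(1-z_j)v_j(z).$$
By Lemma 1, the new solution is at least $m/2$ away from $i$. At $i$ it is at least $(m/2)/(m/2+2/m)\ge m'$. ∎

**Theorem 1.** *Fix $\gamma>0$ and a family $\mathcal W$ satisfying Assumption 1. There are $\kappa\in(0,1)$ and $C$, depending only on $\gamma$ and $\mathcal W$, with the following property. Suppose that*
$$c_id_i\ge\gamma\ \text{ for all }i,\qquad d\ge C,\qquad M_\kappa\ge C\ln(1/\varepsilon).$$
*Then the game has exactly one PNE. It satisfies (3) with $\|E\|\le C/d$, and*
$$\|x-x^*\|+\|r-r^*\|\le C/d.$$
*In particular, the two network conditions hold on every network with $d\ge C'\ln(1/\varepsilon)$, where $C'$ depends only on $\gamma$ and $\mathcal W$.*

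*Proof.* Take $\kappa=(m')^2/8$, so that Proposition 1 applies on $\mathcal R_{m'}$. Throughout, $d$ is sufficiently large.

*Convexity.* Differentiating $y_i=v_i(y)/(v_i(y)+r_i)$ and using Proposition 1 gives
$$-\partial_iy_i=y_i^2/v_i(y)+O_1(1/d).$$
Since $x-y=O_2(1/d)$ and $y\ge m'$, we can write
$$-\partial_ix_i=\frac{x_i^2}{v_i(x)}e^{-E_i(r)},\qquad E_i=O_1(1/d).$$
The marginal cost is therefore
$$G_i(r):=\partial_iJ_i=\gamma_i-\frac{\psi_i(x_i)e^{-E_i}}{v_i(x)}.\tag{6}$$
At $r_i=0$, which is equivalent to $x_i=1$, we interpret $G_i$ as a limit in $[-\infty,\infty)$.

For $r_i>0$ we have $\partial_i\ln\psi_i(x_i)\le\partial_i\ln x_i\le-m'/4$. Both $\partial_iE_i$ and $\partial_i\ln v_i(x)$ are $O(1/d)$. Thus $G_i$ is strictly increasing in $r_i$.

By Lemma 3, if $r\in\mathcal R_m$, then $J_i(\cdot,r_{-i})$ is strictly convex on $[0,2/m]$. This interval contains every best response. Hence $r\in\mathcal R_m$ is a PNE exactly when
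$$G_i(r)\ge0\ \text{ for all }i,\quad\text{with equality whenever }r_i>0.\tag{7}$$
Condition (7) implies (3) with $E=E(r)$.

*Existence.* The map $\hat r_i(y)=v_i(y)(1-y_i)/y_i$ is a bijection from $[m,1]^N$ to $\mathcal R_m$. Its Lipschitz constant depends only on $m$. Apply Brouwer's theorem to the map that sends $y$ to the projection onto $[m,1]^N$ of
$$\big(y_i+\arctan G_i(\hat r(y))\big)_i.$$
At a fixed point, $G_i>0$ forces $y_i=1$, and $G_i<0$ forces $y_i=m$.

But if $y_i=m$, then $x_i\le2m$ and $x_ie^{-E_i}/v_i(x)\le2$. By (5) and (6), this gives $G_i\ge\gamma-2\varphi_i(2m)>0$. So the fixed point satisfies (7).

*Uniqueness.* By Lemma 3, any two PNE have the form $\hat r(y)$ and $\hat r(y')$. Let $x,x'$ be their infection probabilities and $E,E'$ their errors. The image under $\hat r$ of the segment from $y$ to $y'$ lies in $\mathcal R_m$. Integrating the derivative bounds along it gives
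$$\|E-E'\|+\|(x-y)-(x'-y')\|\le(C/d)\|y-y'\|.$$
Since $x,x'\ge m/2$, Lemma 2 gives $\|x-x'\|\le C\|E-E'\|$. Therefore $\|y-y'\|\le(C/d)\|y-y'\|$, and $y=y'$.

*Location.* At a smallest coordinate of $x^*$, either $x_i^*=1$ or $\varphi_i(x_i^*)\ge\gamma$. Thus $x^*\ge m$ by (5). Lemma 2 gives $\|x-x^*\|\le C/d$. Finally, $r=\hat r(y)$, $r^*=\hat r(x^*)$ and $\|y-x\|\le C/d$. ∎

### 3.2 Equilibria on expanders at every cost

As curing becomes cheap, the equilibrium approaches the epidemic threshold and the constants in Proposition 1 deteriorate. On expanders we can avoid approximating the epidemic, and estimate only the response of one node to its own rate.

Fix $\Lambda\ge1$ and one weighting function $w$ satisfying Assumption 1. Consider an unweighted undirected graph satisfying the following condition.

> **(X)** All degrees lie in $[d,\Lambda d]$, with $d\ge C_0$ and $N\ge(d/\varepsilon)^{C_0}$. All eigenvalues of $P$, apart from one eigenvalue equal to $1$, lie in $[-\lambda,\lambda]$.

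We choose $\lambda$ small and then $C_0$ large. All constants in this subsection depend only on $\Lambda$ and $w$. For every sufficiently large fixed $d$ and fixed $\varepsilon$, a random $d$-regular graph satisfies (X) with probability tending to one as $N\to\infty$ (Friedman, 2008).

Put
$$s_0=\frac1{20\Lambda},\qquad s_1=3\Lambda,\qquad b=\frac{s_0}4,$$
and require $\lambda\le b/(2\Lambda)$. Rescale time by $d$. The marks at $j$ then have rates $\omega_jp_{jk}$, $\omega_jr_j$ and $\omega_j\varepsilon$, where $\omega_j=d_j/d\in[1,\Lambda]$.

The symmetric matrix $\hat A=(a_{jk}/\sqrt{d_jd_k})$ is similar to $P$ and has $(\hat A^2)_{jj}\le1/d$. Its spectral decomposition and the Cauchy–Schwarz inequality give
$$(P^l)_{jk}\le\Lambda/N+\Lambda\lambda^{l-2}/d\qquad(l\ge2).$$
The same bound is immediate for $l=1$. Hence $Q_t=e^{t(\Lambda P-bI)}$ satisfies
$$(Q_tP)_{jk}\le C\Big(\frac{e^{\Lambda t}}N+\frac{e^{-bt/2}}d\Big),\qquad(Q_t)_{jk}\le C\Big(\frac{e^{\Lambda t}}N+e^{-bt/2}\Big).\tag{8}$$

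Let $T=\lfloor\ln N/(2\Lambda)\rfloor$ and $a=b/(4\Lambda)$. Both bounds in (8) are at most $CN^{-a}$ for $t\in[T,T+1]$. By (X), we may assume that $T\ge1$ and
$$(T+1)^2N^{-a}\le\varepsilon^3/d.\tag{9}$$

The next lemma is a finite-graph version of the idea that the contact process on a tree can spread while rarely returning (Pemantle, 1992).

**Lemma 4.** *Suppose that every $r_j\ge s_0/2$. Start the dual at one node, and let $U$ count its arrows to node $i$ before success. Then $\mathbb P(U\ge k)\le2\beta^{-k}$, where $\beta=d/C$.*

*Proof.* Let $g_j=2\Lambda\beta\int_0^T(Q_tP)_{ji}\,dt$. By (8) and (9), we can choose $C$ so that $g_j\le1$ and $2\Lambda\beta(Q_TP)_{ji}\le\varepsilon$ for all $j$. Then
$$\Lambda(Pg)_j-bg_j+2\Lambda\beta p_{ji}=2\Lambda\beta(Q_TP)_{ji}\le\varepsilon.$$

Let $U_t$ be the count up to time $t$. Put $W_t=\beta^{U_t}\prod_{j\in\xi_t}(1+g_j)$ before success, and $W_t=0$ afterwards. A particle at $j$ contributes to the drift of $W_t$ at most
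$$W_t\big[-bg_j+\Lambda(Pg)_j+2\Lambda\beta p_{ji}-\varepsilon\big]\le0.$$
Thus $W$ is a nonnegative supermartingale with $W_0\le2$. It is at least $\beta^k$ when the count reaches $k$, and optional stopping finishes the proof. ∎

Fix $i$. For $j\ne i$, let $Y_j(t)$ indicate that $(j,t)$ succeeds without using line $i$. Put
$$H(t)=\varepsilon+\sum_jp_{ij}Y_j(t),\qquad h_i=\mathbb EH(t).$$
The process $H$ is stationary and independent of the marks on line $i$. Since $h_i$ can be arbitrarily small, we need a variance bound proportional to $h_i$.

**Lemma 5.** *If $r_j\in[s_0,s_1]$ for all $j\ne i$, then $\operatorname{Var}H(0)\le Ch_i/d$.*

*Proof.* Delete line $i$ throughout. Write $Y_j=Y_j(0)$ and $\eta_j=\mathbb EY_j$, with $\eta_i=0$.

*Step 1: a dual rarely visits a prescribed node.* Start a dual at node $k$ with probability $p_{ik}$. Let $q_n$ be the maximum, over nodes $l$, of the probability that it occupies $l$ at some time in $[n,n+1]$. We claim that
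$$\sum_{n\ge0}(n+1)q_n\le C/d.\tag{10}$$

Count paths, ignoring recoveries during the last unit of time. This shows that a dual from $k$ visits $l$ during $[t,t+1]$ with probability at most $e^b(Q_{t+1})_{kl}$. For $n<T$, (8) therefore gives
$$q_n\le C(N^{-1/2}+e^{-bn/2}/d).$$
For $n\ge T$, apply the same bound to each particle present at a time $u\in[n-T,n-T+1]$. It gives $q_n\le CN^{-a}\mathbb E|\xi_u|$.

Success occurs at rate at least $\varepsilon|\xi_u|$, so
$$\varepsilon\int_t^\infty\mathbb E|\xi_u|\,du\le\mathbb P(\xi_t\ne\emptyset)\le e^{-\varepsilon t}.$$
Averaging over $u$ yields $q_n\le CN^{-a}e^{-\varepsilon(n-T)}/\varepsilon$. Now (9) proves (10).

*Step 2: successful paths use few arrows.* Conditioning on the first mark at $j\ne i$ gives $\eta_j\ge(P\eta)_j/(2+s_1)$. Sum over the possible first $l$ arrows of a path, ignoring recoveries, and use this inequality $l$ times. The probability that some successful path from $(j,0)$ uses at least $l$ arrows by time $t$ is then at most
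$$\eta_j\min\{1,(Ct)^l/l!\}.\tag{11}$$
The sum of (11) over $l\ge0$ is at most $C(1+t)\eta_j$.

*Step 3: exploration.* Explore from $(j,0)$ depth first, revealing one mark at a time.

- At an arrow to an unexplored point, explore from that point before continuing up the current line.
- Backtrack at a recovery, or when the current line enters a segment already explored.
- Stop at the first source.

The exploration ends almost surely, since each new mark is a source with probability bounded below.

On $\{Y_j=1\}$, the explored region consists of one successful path $\Gamma$ and of abandoned segments. No point of an abandoned segment succeeds. Indeed, unfinished segments always lie at earlier times than the current point, so every continuation from an abandoned segment stays within abandoned segments.

If also $Y_k=1$, then $(k,0)$ reaches either a source or $\Gamma$ through the unexplored region. Given the exploration, the marks in that region are independent Poisson marks. Resampling the explored region thus shows that the conditional probability of $Y_k=1$ is at most $\eta_k$ plus the probability that an independent dual from $k$ meets $\Gamma$ before success.

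Let $\Gamma_n$ be the set of nodes visited by $\Gamma$ during $[n,n+1]$. Averaging over $k$, and using (10) and (11), we obtain
$$\operatorname{Cov}(Y_j,H(0))\le\sum_nq_n\,\mathbb E\big[|\Gamma_n|;\,Y_j=1\big]\le C\eta_j/d.$$
Multiply by $p_{ij}$ and sum over $j$. ∎

**Proposition 2.** *Suppose that $r_j\in[s_0,s_1]$ for all $j\ne i$. For every own rate $r_i=s\ge s_0$,*
$$x_i(s)=\frac{h_i}{h_i+s}e^{\chi(s)},\qquad|\chi|+s|\chi'|+s^2|\chi''|\le C/d,$$
*and $v_i(x)=h_i(1+O(1/d))$.*

*Proof.* Start the dual at $i$. A *sojourn* is a maximal time interval during which $i$ is occupied. We may prescribe the successive sojourn lengths as $\tau_l/\omega_i$, where the $\tau_l$ are exponential with rate $s$, independent of each other and of all other marks.

Let $A_k$ be the event of success when only the first $k$ sojourns are allowed, with $A_0=\emptyset$. These events increase to the event of success. Thus $x_i(s)=\sum_{k\ge1}f_k(s)$, where
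$$f_k(s)=\mathbb P(A_k\setminus A_{k-1})=\int F_k(\tau)\prod_{l=1}^kse^{-s\tau_l}\,d\tau.\tag{12}$$
Here $F_k$ takes values in $[0,1]$ and does not depend on $s$.

On $A_k\setminus A_{k-1}$, the $k$th sojourn begins before success, and it produces a success without any later sojourn. The strong Markov property and Lemma 4 give
$$f_k(s)\le2\beta^{1-k}f_1(s)\qquad(s\ge s_0/2).\tag{13}$$

Given the marks off line $i$, the sources on line $i$ and its arrows to points with $Y_j(t)=1$ together occur at rate $\omega_iH(t)$. Therefore
$$F_1(\tau)=1-\mathbb Ee^{-I},\qquad I=\omega_i\int_0^{\tau/\omega_i}H(t)\,dt.$$
We have $\mathbb EI=h_i\tau$, and Lemma 5 gives $\operatorname{Var}I\le C\tau^2h_i/d$. Hence $f_1(s)\le h_i/s$, and Taylor's theorem gives
$$|F_1(\tau)-(1-e^{-h_i\tau})|\le C\tau^2h_i/d.$$

For complex $z$ with $|z-s|\le s/2$, formula (12) gives $|f_k(z)|\le3^kf_k(s/2)$. So $x_i$ extends holomorphically to this disc, and
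$$\Big|x_i(z)-\frac{h_i}{h_i+z}\Big|\le\frac{Ch_i}{ds}.$$
Since $|h_i+z|\le Cs$, the relative error is $O(1/d)$. Cauchy's estimates give the bounds on $\chi$.

Finally, apply the same decomposition to a dual started at $j\ne i$. Its $k$th sojourn requires $U\ge k$, so
$$0\le x_j-\eta_j\le\sum_{k\ge1}2\beta^{-k}f_1(s)\le Ch_i/d.$$
This proves the claim about $v_i(x)$. ∎

**Theorem 2.** *Fix $\Lambda\ge1$ and $w$ satisfying Assumption 1. There are $\lambda>0$, $C_0$ and $C$ such that the following holds on every graph satisfying (X). Let all nodes have weighting function $w$ and any common unit cost $c>0$, and let $\varepsilon$ be small enough that $\varphi(\varepsilon)\le cd$.*

*Then the game has a PNE satisfying (3) with $\|E\|\le C/d$. For true expectation minimizers, this PNE satisfies*
$$\|\ln x-\ln x^*\|\le C/d.$$
*None of the constants depends on $c$.*

*Proof.* Put $\gamma=cd$, so that $\gamma_i\in[\gamma,\Lambda\gamma]$. Let $\gamma_0=\varphi(1/4)/(3\Lambda)$.

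Suppose first that $\gamma\ge\gamma_0$. Take $\kappa$ from Theorem 1 for the lower bound $\gamma_0$, and require $\lambda\le\kappa/2$. The spectral decomposition of $\hat A$ gives
$$\sum_{j,k\in S}a_{jk}\le\big(\lambda+\Lambda|S|/N\big)\sum_{j\in S}d_j.$$
Thus $M_\kappa\ge\lfloor\kappa N/(2\Lambda)\rfloor$, and Theorem 1 applies.

Now let $\gamma<\gamma_0$. By Proposition 2, $\ln x_i$ is convex in $r_i\in[s_0,\infty)$ whenever the other rates lie in $[s_0,s_1]$. The function $t\mapsto w(e^t)$ is increasing and convex, so $J_i$ is convex there too.

A game with compact interval strategy sets, and continuous costs that are convex in the own strategy, has a PNE (Rosen, 1965). Take one for the game restricted to $[s_0,s_1]^N$. We show that it is a PNE of the full game.

Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a factor $1+O(1/d)$. Put $\ell_i=h_i+r_i$. Proposition 2 gives $x_i\ell_i\approx h_i\approx v_i(x)$. The optimality conditions give
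$$\varphi(x_i)\lesssim\gamma_i\ell_i\ \text{ if }r_i<s_1,\qquad\varphi(x_i)\gtrsim\gamma_i\ell_i\ \text{ if }r_i>s_0.\tag{14}$$

*The upper constraint is slack.* Let $i$ maximize $x_i$. If $x_i\le\varepsilon$, then $\varphi(x_i)\le\gamma$. Otherwise $v_i(x)\le2x_i$, so $\ell_i\lesssim2$ and $r_i<s_1$. In both cases,
$$\varphi(x_j)\lesssim2\Lambda\gamma\qquad\text{for all }j.$$
By (14), no rate equals $s_1=3\Lambda$. Also $x_j\le1/4$, so $h_j\lesssim\ell_j/4$ and $r_j\ge\ell_j/2$.

*The lower constraint is slack.* Let $i$ minimize $x_i$. Then $v_i(x)\ge x_i$, so $\ell_i\gtrsim1$ and $r_i>s_0$. By (14), $\varphi(x_i)\gtrsim\gamma$. Every $j$ therefore satisfies
$$\Lambda\gamma\ell_j\gtrsim\varphi(x_j)\gtrsim\gamma.$$
Hence $\ell_j\gtrsim1/\Lambda$ and $r_j>s_0$.

By convexity, each $r_j$ is now optimal on all of $[s_0,\infty)$. Moreover $\varphi(x_j)\approx\gamma_j\ell_j$, which gives (3) with $\|E\|\le C/d$.

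*Rates below $s_0$ do not help.* We have $(h_j+s_0)/\ell_j\lesssim1/4+1/20$. By monotonicity and Proposition 2, a deviation below $s_0$ raises the infection probability to at least $3x_j$. By (1), its perceived value rises by at least
$$\varphi(x_j)\ln3\approx\gamma_j\ell_j\ln3.$$
This exceeds $\gamma_jr_j$, the largest possible saving.

The statement for true expectation minimizers follows from Lemma 2 with $\sigma\equiv1$. ∎

### 3.3 Networks without an equilibrium

We now show that the logarithm in Theorem 1 is necessary. The example has a clique and one fast node, whose curing rate strongly affects how often the clique is free of infection.

**Theorem 3.** *There is an absolute integer $K$ with the following property. For every integer $d\ge2$, there is a weighted directed network with $Kd+1$ nodes and minimum degree $d$ on which the game with*
$$w_i(x)=x,\qquad c_id_i=1/2,\qquad\varepsilon=2^{-26Kd}$$
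*has no PNE.*

*Proof.* Let $n=Kd$. On the nodes $0,1,\dots,n$, set
$$a_{jl}=\frac{1-1/d}{n-1},\qquad a_{j0}=\frac1d,\qquad a_{0j}=\frac\Theta n\qquad(j,l\ge1,\ j\ne l).$$
The minimum degree is $d$. We prove that there is no PNE for sufficiently large $\Theta$.

*Step 1: the limit game.* Let $S\subseteq\{1,\dots,n\}$ be the infected part of the clique, and let $k=|S|$. Define
$$t_k=\varepsilon+\frac kn,\qquad z_k=\frac{t_k}{t_k+r_0},\qquad f_k=\varepsilon+\frac{(1-1/d)k}{n-1}+\frac{z_k}d.$$
For $k<n$ we have $t_k/2\le f_k\le1+\varepsilon$.

Let $\Theta\to\infty$ along any convergent sequence of profiles. Dividing the balance equations by $\Theta$ shows that every limit of the stationary laws has $\mathbb P(X_0=1\mid S)=z_k$. Summing the balance equations over $X_0$ then shows that $S$ is stationary for the chain with infection rates $f_k$ and recovery rates $r_j$. By detailed balance, its law is
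$$\pi(S)\propto\prod_{l<|S|}f_l\prod_{j\notin S}r_j,\tag{15}$$
where $j$ ranges over the clique.

All PNE lie in $[0,2]^{n+1}$. If they existed for arbitrarily large $\Theta$, a subsequence would converge to a PNE of the limit game with strategy sets $[0,2]$. Suppose that $r$ is such a PNE.

For $j\ge1$, (15) gives $x_j=g_j/(g_j+r_j)$. Here $g_j\in(0,1+\varepsilon]$ does not depend on $r_j$, and equals $\mathbb E[f_k\mid j\notin S]$ when $r_j>0$. Minimizing $x_j+r_j/2$ gives
$$x_j^2=g_j/2,\qquad r_j=2x_j(1-x_j),\qquad x_j\le3/4.\tag{16}$$

For node $0$ we have $x_0=\mathbb Ez_k$. Also $r_0<2$, since the rate $2$ costs more than $1$. Differentiating (15) in $r_0$, optimality gives
$$\mathbb E\frac{z_k^2}{t_k}+\operatorname{Cov}(z_k,T_k)\le\frac12,\qquad T_k=\sum_{l<k}\frac{t_l}{d\,(t_l+r_0)^2f_l}.\tag{17}$$
Both $z_k$ and $T_k$ are nondecreasing in $k$. So each term on the left of (17) lies in $[0,1/2]$. Furthermore, $T_{l+1}-T_l\ge t_l/(32d)$.

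*Step 2: the mean $\bar x=\mathbb E[k/n]$ is bounded below.* Suppose that $\bar x\le1/4$. Then $\mathbb P(k\le n/2)\ge1/2$. For every $k$,
$$\prod_{l=k}^{n-1}f_l\ge\varepsilon\prod_{l=1}^{n-1}\frac l{2n}\ge\varepsilon(2e)^{-n}.$$
By (16) and the inequality of arithmetic and geometric means,
$$\sum_{|S|\le n/2}\ \prod_{j\notin S}r_j\le\bar x^{n/2}\prod_{j=1}^n(1+2x_j/\bar x)\le3^n\bar x^{n/2}.$$
Comparing with the weight of the full clique in (15), we get
$$1/2\le\big(6e\,2^{26}\sqrt{\bar x}\big)^n.$$
Thus, in all cases, $\bar x$ is at least a positive absolute constant that does not depend on $K$.

*Step 3: low prevalence must be rare.* Let
$$\mathsf L=\{t_k\le\bar x/64\},\qquad\mathsf H=\{t_k\ge\bar x/2\}.$$
Then $\mathbb P(\mathsf H)\ge\bar x/2$. Suppose that $\mathbb P(\mathsf L)\ge1/8$. We first show that
$$\mathbb E[z_k\mid\mathsf H]-\mathbb E[z_k\mid\mathsf L]\ge\bar x/20.$$

- If $r_0\le\bar x/2$, then $z_k\ge1/2$ on $\mathsf H$. By (17), $\mathbb E[z_k^2\mid\mathsf L]\le1/16$. So the difference is at least $1/4$.
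- If $r_0>\bar x/2$, the formula for $z_k$ gives a difference of at least $(31\bar x/64)/(4r_0)\ge\bar x/20$.

For large $K$, at least $n\bar x/8$ indices $l$ have $t_l\in[\bar x/4,\bar x/2)$. Every value of $T_k$ on $\mathsf H$ therefore exceeds every value on $\mathsf L$ by at least $K\bar x^2/1024$.

With $k'$ an independent copy of $k$, it follows that
$$\operatorname{Cov}(z_k,T_k)=\tfrac12\mathbb E[(z_k-z_{k'})(T_k-T_{k'})]\ge\frac{\bar x}2\cdot\frac18\cdot\frac{\bar x}{20}\cdot\frac{K\bar x^2}{1024}.$$
By Step 2, this contradicts (17) for a large absolute $K$. Hence $\mathbb P(\mathsf L)<1/8$.

*Step 4: the clique then cures too fast.* Since $\mathbb P(j\notin S)\ge1/4$, we have $\mathbb P(\mathsf L\mid j\notin S)\le1/2$. Thus $g_j\ge\bar x/256$, and (16) gives $x_j^2\ge\bar x/512$ for every $j\ge1$. Consequently,
$$\bar x\ge2^{-9},\qquad x_j\ge2^{-9},\qquad r_j\ge2^{-10}.$$
In particular, the event $S=\emptyset$ is contained in $\mathsf L$. By (15),
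$$7/8\le\mathbb P(S\ne\emptyset)\le\pi(\emptyset)f_0\,(1+2^{11})^n.$$
On the other hand, (17) gives $\pi(\emptyset)z_0^2\le\varepsilon$, so $\pi(\emptyset)f_0\le2\sqrt\varepsilon$. The right side above is then at most $2\cdot2^{-13n}\cdot2^{12n}=2^{1-n}$, a contradiction. ∎

### 3.4 Comparison with mean-field predictions in degree-regular graphs

Let the graph be unweighted and $d$-regular, with common $c$ and $w$. Let $x^\circ$ solve
$$x^\circ w'(x^\circ)=cd,\tag{18}$$
with $x^\circ=1$ if $cd\ge\varphi(1)$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the PNE satisfies*
$$x_i=x^\circ+O(\varepsilon+1/d),\qquad\delta_i/d=1-x^\circ+O(\varepsilon+1/d).$$

*Proof.* By (5), $x^\circ\ge m$. The constant vector $x^\circ$ solves (3) with $E_i=-\ln(1+\varepsilon/x^\circ)$. Apply Lemma 2 and Theorem 1. ∎

**Discussion.** In Hota and Sundaram (2018), a single player controls a regular graph, and the first-order condition is $w'(x)=cd$. The extra factor $x$ in (18) appears because an individual node has almost no influence on its neighbors. For $cd<1$, a single true expectation minimizer eradicates the infection, whereas independent nodes leave a fraction close to $cd$ infected.

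Their finding that probability weighting sustains curing at high cost carries over: $x^\circ<1$ for every Prelec function with $\alpha<1$. For $cd<1$, however, weighting lowers $x^\circ$ exactly when $w'(cd)>1$. At $cd=1/e$, for example, every Prelec function with $\alpha<1$ raises it.

The last result shows that Theorem 2 reaches profiles at which the NIMFA has unbounded relative error.

**Proposition 3.** *In Theorem 2, let the graph be regular, $w(x)=x$, $\gamma=cd\le1/d$ and $\varepsilon\le\gamma/(20d)$. If $C_0$ is large enough, the PNE $r$ of that theorem satisfies*
$$x_i(r)\le2\gamma,\qquad y_i(r)\ge\frac1{40d}\qquad\text{for all }i.$$

*Proof.* The vector $x^*$ is constant, with value in $[\gamma,\gamma+\varepsilon]$. Theorem 2 gives $x_i\in[\gamma/2,2\gamma]$ and $v_i(x)\le2x_i$.

Let $\mu_{ij}=\pi(X_i=X_j=1)$. Stationarity at node $i$ reads
$$r_ix_i=\varepsilon(1-x_i)+\sum_jp_{ij}(x_j-\mu_{ij}),$$
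so $r_i\le2$. For neighbors $i$ and $j$, balancing the flows into and out of $\{X_i=X_j=1\}$ gives $4d\mu_{ij}\ge x_j-\mu_{ij}$. Hence $\mu_{ij}\ge x_j/(5d)$, and
$$r_ix_i\le\Big(1-\frac1{10d}\Big)\sum_jp_{ij}x_j.$$
The vector $z=x/(20\gamma d)$ has entries in $[1/(40d),1/(10d)]$, so it satisfies the hypothesis of Lemma 1. ∎

## 4. Conclusion

With unit cost times degree bounded below, the curing game for the exact SIS chain has a unique pure equilibrium once the minimum degree exceeds a constant times $\ln(1/\varepsilon)$. Among weighted directed networks, this order cannot be lowered. On the expanders of Theorem 2, an equilibrium obeying the same equation exists at arbitrarily low cost, including where the mean-field approximation fails.

We have not proved uniqueness in that low-cost regime. It also remains open whether a pure equilibrium can fail to exist for true expectation minimizers on an unweighted undirected graph.
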